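# Mean-Square Stability of Incremental Versus Centralized LMS: A Sharp Two-Thirds Law

Claude

*Autonomous unpublished manuscript*

***Abstract*—An incremental LMS network is compared with the fusion center that it replaces, when both use the same data and step sizes. The regressors are assumed independent in time and space, with finite fourth moments, and their distributions may vary across nodes. For Gaussian regressors with commuting covariance matrices, the ring is shown to be mean-square stable whenever the fusion center is. Without commutativity this conclusion fails. With $N$ nodes and $M$ parameters, the worst-case ratio of the centralized step-size limit to the incremental one is $(1+o(1))(\pi^{-1}\ln n)^{2/3}$ as $n=\min\{M,N\}\to\infty$. The upper bound holds for every ordering of the nodes, and circular Gaussian data attain it asymptotically.**

***Index Terms*—Adaptive networks, incremental algorithm, least-mean-squares (LMS), mean-square stability, triangular truncation.**

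## I. Introduction

A network can use one round of measurements in two simple ways. A fusion center can evaluate all local gradients at a common estimate and add them. Alternatively, the estimate can travel around a ring and be corrected by each node in turn. Lopes and Sayed [1] introduced the second scheme for LMS adaptation and compared it with the first. For identical nodes and exact gradients, they found that the ring tolerates larger step sizes [1, App. A].

In an adaptive network, however, the nodes differ and the gradients are noisy. A step size that is safe at the fusion center may then be too large for some nodes on their own, so that the other nodes must absorb the error these nodes generate. This paper asks whether the ring can be less stable than the fusion center and, if so, by how much.

### A. Earlier Work

Incremental and fusion-based LMS schemes are compared in [2]. In [3], incremental and block LMS are treated as equivalent for small step sizes, with the incremental form regarded as somewhat better. A ring is also an LMS filter with periodic statistics, for which an exact stability test and sufficient conditions imposed at every phase appear in [4]. For identically distributed minibatches, the exact stability threshold and its dependence on the batch size are found in [5]. We are not aware of an earlier bound on the ratio of the two step-size limits that is uniform over heterogeneous networks.

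The closest work in method concerns successive over-relaxation. Oswald [6] and Oswald and Zhou [7] use triangular truncation to show that a deterministic sweep can be slowed by the square of a logarithm, and by no more. We borrow their factorization in Section III-B. Harmonic vectors, which we use in Section IV, are known to give slow sweeps [7], [8]. These results concern the rate of a recursion that always converges, and they do not address mean-square instability.

### B. Contributions

Let $\mu_{\rm c}$ and $\mu_{\rm inc}$ be the centralized and incremental step-size limits, and let $n=\min\{M,N\}$. For regressors that are independent in time and space and have finite fourth moments, we prove the following.

1) Every network satisfies $\mu_{\rm c}/\mu_{\rm inc}\le 10(5+\pi^{-1}\ln n)^{2/3}$. The factor 10 can be replaced by $1+o(1)$ as $n\to\infty$ (Theorem 1).

2) Gaussian networks with commuting covariance matrices satisfy $\mu_{\rm inc}\ge\mu_{\rm c}$ (Theorem 2).

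3) Some circular Gaussian networks attain the asymptotic bound in 1), including its constant (Theorem 3).

The exponent has a simple informal explanation. Over one cycle, the ring may remove from some mode only a fraction of order $\mu/(1+\mu\ell)^2$ of its energy, where $\ell\approx\pi^{-1}\ln n$. Gradient noise can return a fraction of order $\mu^2$. The two balance when $\mu^3\ell^2\approx1$.

### C. Notation and Paper Organization

Random quantities are in boldface, $*$ is conjugate transposition, and $\jmath=\sqrt{-1}$. We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\rho$ for the spectral radius. Calligraphic letters denote linear maps on $\mathbb C^{M\times M}$, with inner product $\langle X,Y\rangle=\mathrm{Tr}(X^*Y)$.

Section II defines the two step-size limits. Section III treats general data, and Section IV treats Gaussian data. Section V contains remarks, and the appendices prove two lemmas.

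## II. Estimation Problem and the Two Adaptive Solutions

### A. Data Model and Assumptions

At time $i$, node $k$ observes a $1\times M$ regressor $\boldsymbol u_{k,i}$ and the scalar $\boldsymbol d_k(i)=\boldsymbol u_{k,i}w^o+\boldsymbol v_k(i)$. We assume throughout that:

A1) the noise is zero-mean, white in time and space, and independent of the regressors;

A2) the regressors are real or complex, zero-mean, independent over $k$ and $i$, and identically distributed over $i$;

A3) they have finite fourth moments, and $R\triangleq\sum_kR_k>0$, where $R_k\triangleq E\boldsymbol u_k^*\boldsymbol u_k$.

The incremental solution [1, (16)] sets $\boldsymbol\psi_0^{(i)}=\boldsymbol\psi_N^{(i-1)}$ and computes

$$\boldsymbol\psi_k^{(i)}=\boldsymbol\psi_{k-1}^{(i)}+\mu\boldsymbol u_{k,i}^*\big(\boldsymbol d_k(i)-\boldsymbol u_{k,i}\boldsymbol\psi_{k-1}^{(i)}\big),\quad k=1,\ldots,N.\tag{1}$$

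The centralized solution [1, (17)] is

$$\boldsymbol w_i=\boldsymbol w_{i-1}+\mu\sum_{k=1}^N\boldsymbol u_{k,i}^*\big(\boldsymbol d_k(i)-\boldsymbol u_{k,i}\boldsymbol w_{i-1}\big).\tag{2}$$

Node-dependent step sizes $\mu_k=\mu\alpha_k$ are covered by scaling the data of node $k$ by $\sqrt{\alpha_k}$.

### B. Variance Relations

Put $\boldsymbol H_k=\boldsymbol u_k^*\boldsymbol u_k$ and define

$$\mathcal LX=RX+XR,\qquad \mathcal N_kX=E\boldsymbol H_kX\boldsymbol H_k,\qquad \mathcal N_{\rm c}X=\sum_k\mathcal N_kX+\sum_{k\ne l}R_kXR_l .$$

These maps are self-adjoint and positive semidefinite, as is each map $X\mapsto R_kXR_l$. In particular, $\langle X,\mathcal N_kX\rangle=E|\boldsymbol u_kX\boldsymbol u_k^*|^2$.

Apart from an additive noise term, node $k$ in (1) transforms the second moment of the weight error by

$$\mathcal F_kX=E(I-\mu\boldsymbol H_k)X(I-\mu\boldsymbol H_k)=A_kXA_k+\mu^2(\mathcal N_kX-R_kXR_k),\tag{3}$$

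where $A_k=I-\mu R_k$. The corresponding map for (2) is $\mathcal F_{\rm c}=\mathcal I-\mu\mathcal L+\mu^2\mathcal N_{\rm c}$. The ring is *mean-square stable* if $\rho(\mathcal F_N\cdots\mathcal F_1)<1$, and the fusion center is if $\rho(\mathcal F_{\rm c})<1$.

Both maps preserve the cone of positive semidefinite matrices. For any such map $\mathcal F$, we have $\rho(\mathcal F)=\lim_i\|\mathcal F^iI\|^{1/i}$, and this number is an eigenvalue with an eigenvector in the cone [9, Ch. 1].

### C. Step-Size Limits

Since $\mathcal F_{\rm c}$ is self-adjoint, the fusion center is stable exactly when $\mu\mathcal N_{\rm c}<\mathcal L$ (compare [5]). This condition defines an interval $(0,\mu_{\rm c})$. For the ring, let $\mu_{\rm inc}$ be the largest number such that (1) is stable for all $\mu\in(0,\mu_{\rm inc})$. The quantity of interest is

$$\Gamma(M,N)\triangleq\sup\frac{\mu_{\rm c}}{\mu_{\rm inc}},$$

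where the supremum is over all networks of the given size that satisfy A1)–A3).

## III. Stability Analysis for General Data

Rescaling the regressors does not change $\mu_{\rm c}/\mu_{\rm inc}$, so in this section we take $\mu_{\rm c}=1$. Then $\mathcal N_{\rm c}\le\mathcal L$. Testing this inequality on $X=xx^*$, with $x$ a unit top eigenvector of $R$, gives $\|R\|^2\le2\|R\|$. Hence

$$\|R\|\le2,\qquad \sum_k\mathcal N_k\le\mathcal L\le4\mathcal I.\tag{4}$$

We also assume $0<\mu\le1/5$, and we write

$$\ell\triangleq5+\frac{\ln n}{\pi},\qquad \|X\|_{\mathcal L}^2\triangleq\langle X,\mathcal LX\rangle.$$

For Hermitian $X$, note that $\|X\|_{\mathcal L}^2=2\,\mathrm{Tr}(RX^2)$.

### A. Triangular Truncation

Let $\mathrm{Tri}(\cdot)$ denote the strictly lower block-triangular part of an $N\times N$ block matrix. The following estimate is of classical type [7], [10], [11]. Appendix A proves it in the form and with the constant that we need.

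*Lemma 1:* Let $B=\mathrm{col}\{B_1,\ldots,B_N\}$ and $C=\mathrm{col}\{C_1,\ldots,C_N\}$ be linear maps on a Hilbert space of dimension $D$. Put $\nu=\min\{D,N\}$ and $\tau=\frac52+\frac{\ln\nu}{2\pi}$. Then

$$\|\mathrm{Tri}(BB^*)\|\le\tau\|B\|^2,\qquad \|\mathrm{Tri}(BC^*)\|\le2\tau\|B\|\,\|C\|.$$

For $D=M$ we have $2\tau=\ell$. For $D=M^2$ we have $\nu\le n^2$, and therefore $2\tau\le2\ell$.

### B. Energy Relation for the Mean Recursion

Define

$$\Phi_0=I,\quad \Phi_k=A_k\cdots A_1,\quad \Phi=\Phi_N,\quad B_k=R_k^{1/2},\quad G_k=B_k\Phi_{k-1},$$

and let $B$ and $G$ be the corresponding block columns. Then $B^*B=R$ and

$$\Delta_k\triangleq\Phi_k-I=-\mu\sum_{l\le k}B_lG_l .\tag{5}$$

It follows that $(I+\mu L)G=B$, where $L=\mathrm{Tri}(BB^*)$.

Lemma 1 and (4) give $\|L\|\le\ell$. Moreover, $L+L^*=BB^*-\mathrm{diag}\{R_k\}\ge-2I$. Thus, for every $x$,

$$(1-\mu)\|Gx\|\le\|Bx\|\le(1+\mu\ell)\|Gx\|.\tag{6}$$

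Combining (5) and (6),

$$\|\Delta_k\|\le\frac{2\mu}{1-\mu}\le\frac12 .\tag{7}$$

The energy removed at node $k$ is

$$\|\Phi_{k-1}x\|^2-\|\Phi_kx\|^2=2\mu\|G_kx\|^2-\mu^2\|B_kG_kx\|^2\ge2\mu(1-\mu)\|G_kx\|^2 .$$

Summing over $k$ and using (6), we get

$$\Phi^*\Phi\le I-2\delta R,\qquad \delta\triangleq\frac{\mu(1-\mu)}{(1+\mu\ell)^2}.$$

The reversed ring gives the same bound for $\Phi\Phi^*$. For Hermitian $X$, we have $\langle X,\Phi X\Phi^*\rangle\le\|X\Phi\|_F\|X\Phi^*\|_F$, so that

$$\boxed{\|X\|_F^2-\langle X,\Phi X\Phi^*\rangle\ge\delta\|X\|_{\mathcal L}^2.}\tag{8}$$

### C. Fourth-Order Moments Along the Cycle

Inequality (4) controls the gradient noise when all nodes see the same error. On the ring, each node sees a different error. We now show that this changes the bound very little.

For a sequence of matrices $Y=\{Y_k\}$, define the seminorm

$$\|Y\|_{\mathcal N}^2\triangleq\sum_k\|\mathcal N_k^{1/2}Y_k\|_F^2=\sum_kE|\boldsymbol u_kY_k\boldsymbol u_k^*|^2.$$

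It is unchanged when every $Y_k$ is replaced by $Y_k^*$. Our claim is that, for every $X$,

$$\boxed{\big\|\{\Phi_{k-1}X\Phi_{k-1}^*\}\big\|_{\mathcal N}\le\kappa\|X\|_{\mathcal L},\qquad \kappa\triangleq(1+5\mu\sqrt\ell)^2.}\tag{9}$$

It suffices to consider $X\ge0$. Indeed, the squares of both sides are additive over the Hermitian and skew-Hermitian parts of $X$. For Hermitian $X$, passing to $|X|=(X^2)^{1/2}$ preserves the right side and cannot decrease the left side.

For $X\ge0$, put $W_k=\Delta_kX\Delta_k^*$. Apply Minkowski's inequality in $L^4$ to

$$\boldsymbol u_k\Phi_{k-1}X^{1/2}=\boldsymbol u_kX^{1/2}+\boldsymbol u_k\Delta_{k-1}X^{1/2},$$

and bound the first term by (4). This gives

$$\big\|\{\Phi_{k-1}X\Phi_{k-1}^*\}\big\|_{\mathcal N}^{1/2}\le\|X\|_{\mathcal L}^{1/2}+\|\{W_{k-1}\}\|_{\mathcal N}^{1/2}.\tag{10}$$

To estimate the last term, let $F_l=\frac12G_lX(\Delta_l+\Delta_{l-1})^*$. By (5),

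$$W_l-W_{l-1}=-\mu(B_lF_l+F_l^*B_l).$$

Hence $W_{k-1}=-\mu(Z_k+Z_k^*)$, where $Z_k=\sum_{l<k}B_lF_l$. From (6) and (7),

$$\Big(\sum_l\|F_l\|_F^2\Big)^{1/2}\le\frac{2\mu}{1-\mu}\|GX\|_F\le\frac{\sqrt2\,\mu}{(1-\mu)^2}\|X\|_{\mathcal L}.$$

Now apply Lemma 1 on $\mathbb C^{M\times M}$ to two block columns. The first is $\mathrm{col}\{\mathcal N_k^{1/2}\}$, which has norm at most $2$. The second consists of the left multiplications by $B_l$, and has norm at most $\sqrt2$. We obtain

$$\|Z\|_{\mathcal N}\le2\ell\cdot2\sqrt2\,\Big(\sum_l\|F_l\|_F^2\Big)^{1/2}.$$

Therefore,

$$\|\{W_{k-1}\}\|_{\mathcal N}\le\frac{16\mu^2\ell}{(1-\mu)^2}\|X\|_{\mathcal L}\le25\mu^2\ell\,\|X\|_{\mathcal L}.$$

Substituting into (10) proves (9).

### D. Closing the Loop

We finish with a loop-gain argument, a standard device for multiplicative noise [12]. Let $\mathcal A_kX=A_kXA_k$ and $\mathcal G_k=\mathcal A_k+\mu^2\mathcal N_k$. By (3), $\mathcal F_kX\le\mathcal G_kX$ for $X\ge0$.

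Suppose that the ring is not stable. Then $\rho\triangleq\rho(\mathcal G_N\cdots\mathcal G_1)\ge1$, and there is a nonzero $X_0\ge0$ such that the recursion $X_k=\mathcal G_kX_{k-1}$ ends at $X_N=\rho X_0$. Define

$$y=\mathrm{col}\{\mathcal N_k^{1/2}X_{k-1}\},\quad \mathcal O=\mathrm{col}\{\mathcal N_k^{1/2}\mathcal A_{k-1}\cdots\mathcal A_1\},\quad \widetilde{\mathcal O}=\mathrm{col}\{\mathcal N_k^{1/2}\mathcal A_{k+1}\cdots\mathcal A_N\},$$

and let $\mathcal A=\mathcal A_N\cdots\mathcal A_1$. Iterating the recursion gives

$$y=\mathcal OX_0+\mu^2\,\mathrm{Tri}(\mathcal O\mathcal A^{-1}\widetilde{\mathcal O}^*)\,y,\tag{11}$$

$$\rho X_0=\Phi X_0\Phi^*+\mu^2\widetilde{\mathcal O}^*y.\tag{12}$$

By (9), applied to the ring and to its reversal, both $\|\mathcal OX\|$ and $\|\widetilde{\mathcal O}X\|$ are at most $\kappa\|X\|_{\mathcal L}$. In particular, both operators have norm at most $2\kappa$. Also, $\|\mathcal A^{-1}\|\le4$ by (7). Lemma 1 and (11) then yield

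$$\|y\|\le\kappa\|X_0\|_{\mathcal L}+32\mu^2\ell\kappa^2\|y\|.\tag{13}$$

Next, take the inner product of (12) with $X_0$. Using $\rho\ge1$ and (8), we find

$$0<\delta\|X_0\|_{\mathcal L}^2\le\mu^2\kappa\|X_0\|_{\mathcal L}\|y\|.\tag{14}$$

Thus $y\ne0$, and substituting (14) into (13) gives $1\le\kappa^2(\mu^2/\delta+32\mu^2\ell)$. In other words, the ring is stable whenever $\mu\le1/5$ and

$$\boxed{(1+5\mu\sqrt\ell)^4\left[\frac{\mu(1+\mu\ell)^2}{1-\mu}+32\mu^2\ell\right]<1.}\tag{15}$$

The left side increases with $\mu$. At $\mu=\frac1{10}\ell^{-2/3}$, the inequality $\ell\ge5$ gives $\mu\le0.035$, $\mu\sqrt\ell\le0.077$ and $\mu^2\ell\le0.0059$, while $\mu^3\ell^2=0.001$. The left side is then below $0.9$. At $\mu=\theta\ell^{-2/3}$ with $\theta$ fixed, it tends to $\theta^3$ as $\ell\to\infty$. We have proved the following.

*Theorem 1:* Assume A1)–A3), and let $n=\min\{M,N\}$. For every ordering of the nodes,

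$$\mu_{\rm inc}\ge\frac{\mu_{\rm c}}{10\,(5+\pi^{-1}\ln n)^{2/3}}.$$

Moreover, for each $\theta<1$ there is an $n_0$, depending only on $\theta$, such that $n\ge n_0$ implies

$$\mu_{\rm inc}\ge\theta\Big(\frac{\pi}{\ln n}\Big)^{2/3}\mu_{\rm c}.$$

No condition number or kurtosis enters these bounds. For a fixed filter length, the loss stays bounded however many nodes are added.

## IV. Gaussian Data

For Gaussian regressors, the fourth moments are known [13], and (3) becomes

$$\mathcal F_kX=A_kXA_k+\mu^2\big(R_k\mathrm{Tr}(R_kX)+(\gamma-1)R_kXR_k\big).\tag{16}$$

Here $\gamma=1$ for circular complex data, and $\gamma=2$ for real data and real symmetric $X$.

### A. Commuting Covariance Matrices

We need an inequality for scalar rings, which is proved in Appendix B.

*Lemma 2:* Let $0\le b_k<1$ and $b=\sum_kb_k\in(0,2)$. Suppose that $y_k\ge0$ and that

$$x_k=(1-b_k)^2x_{k-1}+y_k\quad(k=1,\ldots,N),\qquad x_N=x_0.$$

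Then

$$\sum_ky_kx_{k-1}\le\frac{(\sum_ky_k)^2}{b(2-b)}.$$

Suppose that the $R_k$ commute. In a common eigenbasis, write $R_k=\mathrm{diag}\{\lambda_k\}$ and $R=\mathrm{diag}\{r\}$. The map (16) preserves diagonal matrices. Since $I$ is diagonal, stability is decided by the diagonal recursion

$$x_k=A_k^2x_{k-1}+V_kx_{k-1},\qquad V_k\triangleq\mu^2\big(\lambda_k\lambda_k^T+(\gamma-1)R_k^2\big).$$

Each $V_k$ is positive semidefinite and has nonnegative entries. For the fusion center, the corresponding matrix is $(I-\mu R)^2+V$, where $V=\sum_kV_k$. Hence $\mu<\mu_{\rm c}$ implies

$$V<C\triangleq\mathrm{diag}\{\mu r_j(2-\mu r_j)\}\le I.\tag{17}$$

The diagonal entries of (17) show that $\mu\lambda_{k,j}<1$ and $\mu r_j<2$.

Assume that the ring fails to be stable at some $\mu<\mu_{\rm c}$. It is stable for small $\mu$ by Theorem 1. By continuity, we may therefore choose $\mu<\mu_{\rm c}$ at which the spectral radius equals one. The diagonal recursion then has a nonzero solution with $x_k\ge0$ entrywise and $x_N=x_0$.

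Put $y_k=V_kx_{k-1}$ and $Y=\sum_ky_k$. If $Y=0$, then $x_0=A_N^2\cdots A_1^2x_0$, which forces $x_0=0$. Thus $Y\ne0$. Applying Lemma 2 to each coordinate and adding gives

$$S\triangleq\sum_kx_{k-1}^TV_kx_{k-1}\le Y^TC^{-1}Y.\tag{18}$$

Now let $\xi=C^{-1}Y$. The Cauchy–Schwarz inequality and (17) give

$$(Y^TC^{-1}Y)^2=\Big(\sum_k\xi^TV_kx_{k-1}\Big)^2\le(\xi^TV\xi)\,S<(Y^TC^{-1}Y)\,S,$$

where $S>0$ because $Y\ne0$. This contradicts (18).

*Theorem 2:* Assume A1)–A3), with real Gaussian or circular Gaussian regressors whose covariance matrices commute. Then $\mu_{\rm inc}\ge\mu_{\rm c}$ for every ordering of the nodes.

Equality holds when only one node has nonzero regressors. The theorem extends the stability comparison of [1, App. A] to noisy gradients and unequal nodes that share an eigenbasis. We show next that the commutativity assumption cannot be dropped.

### B. A Worst-Case Network

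Take integers $q\ge3$ and $1\le p\le e^q$, and set

$$\lambda=\frac1q,\qquad r=2-\frac2q,\qquad \epsilon=q^{-4},\qquad m=2(q-2)q^6,\qquad K=4qmp.$$

In $\mathbb C^{p+1}$, with standard basis $e_0,\ldots,e_p$, define

$$\omega=e^{2\pi\jmath/K},\quad \Omega=\mathrm{diag}\{1,\omega,\ldots,\omega^p\},\quad a=K^{-1/2}\mathrm{col}\{\sqrt\lambda,\sqrt r,\ldots,\sqrt r\},\quad a_k=\Omega^{k-1}a.$$

The network has $M=(p+1)m$ parameters and $N=K+1$ nodes. Its regressors are circular Gaussian with

$$R_k=a_ka_k^*\otimes I_m\quad(k\le K),\qquad R_N=\epsilon\Pi,\qquad \Pi\triangleq e_0e_0^*\otimes I_m.$$

The first $K$ nodes will produce a slowly decaying mode near the range of $\Pi$. The last node damps this mode very little, but feeds gradient noise into it.

### C. Stability of the Fusion Center

Orthogonality of the harmonics gives $R=(\lambda+\epsilon)\Pi+r(I-\Pi)$. Also, $\mathrm{Tr}R_k\le1/(2q)$ for $k\le K$. For Hermitian $X$, the Cauchy–Schwarz inequality gives

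$$\langle X,\mathcal N_{\rm c}X\rangle=\mathrm{Tr}(RXRX)+\sum_k(\mathrm{Tr}R_kX)^2\le\mathrm{Tr}\Big[\Big(R^2+\sum_k(\mathrm{Tr}R_k)R_k\Big)X^2\Big].$$

The first $K$ terms of the last sum add up to at most $R/q$. The final term is

$$\epsilon^2m\,\Pi=(2-4/q)\lambda\Pi\le(2-4/q)R\Pi.$$

Since $r+1/q<2$ and $\lambda+\epsilon+1/q+(2-4/q)<2$, the matrix in parentheses is less than $2R$. Hence $\mathcal N_{\rm c}<\mathcal L$, that is, $\mu_{\rm c}>1$.

### D. A Slow Mode of the Ring

Let $0<\mu\le1$ and $\beta=\pi^{-1}\sum_{j=1}^p1/j$. All asymptotic estimates below are for $q\to\infty$, uniformly in $p$ and $\mu$.

The mean transition through the first $K$ nodes is $\Psi\otimes I_m$, where $\Psi$ is a contraction. Because $\Omega^K=I$,

$$\Psi=(I-\mu a_Ka_K^*)\cdots(I-\mu a_1a_1^*)=T^K,\qquad T\triangleq\Omega^{-1}(I-\mu aa^*).$$

The vector $x=(I-\zeta\Omega)^{-1}a$ satisfies $Tx=\zeta x$ provided that $\mu a^*x=1$. With $\zeta=1-s/K$, this condition reads

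$$s=\frac{\mu\lambda}{1-\mu rh(s)},\qquad h(s)\triangleq\sum_{j=1}^p\frac1{K(1-\omega^j)+s\omega^j}.\tag{19}$$

We have $K|1-\omega^j|\ge4j$. For $|s|\le1$, the $j$th denominator therefore has modulus at least $3j$, and $|h(s)-h(0)|\le|s|\sum_j(12j^2)^{-1}$. Furthermore,

$$h(0)=\frac p{2K}+\frac{\jmath}{2K}\sum_{j=1}^p\cot\frac{\pi j}K=\frac{\jmath\beta}2+O(1/q).$$

Thus, on the disk $|s|\le2/q$, the real part of $rh(s)$ is $O(1/q)$ and its imaginary part is $\beta(1+O(1/q))$.

For large $q$, the right side of (19) maps this disk continuously into itself. Brouwer's theorem supplies a solution $s\ne0$, and its real part is

$$\sigma=(1+o(1))\frac{\mu\lambda}{1+\mu^2\beta^2}.\tag{20}$$

The corresponding eigenvalue $\zeta^K$ of $\Psi$ has modulus at least $(1-\sigma/K)^K\ge1-\sigma$.

Normalize $x$ so that $e_0^*x=1$. Its $j$th entry then has modulus at most $|s|\sqrt{r/\lambda}/(3j)$, so that $\|x-e_0\|=O(q^{-1/2})$. Since $\Psi$ is a contraction, we conclude that

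$$|e_0^*\Psi^je_0|\ge(1-\sigma)^j-O(q^{-1/2})\quad\text{for all }j\ge1.\tag{21}$$

### E. Instability of the Ring

Start each cycle at node $N$, which does not change the spectral radius. Dropping the $\mu^2$ noise term of (16) at the other nodes can only decrease the second moment. Starting from $I$, the second moment after $i$ cycles is therefore at least $Y_i\otimes I_m$, where $Y_0=I$ and

$$Y_{i+1}=\Psi\big(JY_iJ+\mu^2\epsilon^2m\,f_i\,e_0e_0^*\big)\Psi^*,\qquad J=I-\mu\epsilon e_0e_0^*,\qquad f_i=e_0^*Y_ie_0.$$

Iterating, we obtain for $i\ge1$

$$f_i\ge\sum_{j=1}^ig_jf_{i-j},\qquad g_j\triangleq\mu^2\epsilon^2m\,\big|e_0^*(\Psi J)^{j-1}\Psi e_0\big|^2.\tag{22}$$

Suppose that $\sum_jg_j>1$, and choose $z\in(0,1)$ with $\sum_jg_jz^j\ge1$. Then (22) gives $\sum_if_iz^i\ge1+\sum_if_iz^i$, so this series diverges. The spectral radius of the ring is then at least $1/z>1$.

It remains to estimate $\sum_jg_j$. We have $\|(\Psi J)^{j-1}\Psi-\Psi^j\|\le j\mu\epsilon$. By (20) and $\beta=O(q)$, we also have $\mu\epsilon/\sigma=O(1/q)$. For any fixed $t$, it follows from (21) that

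$$|e_0^*(\Psi J)^{j-1}\Psi e_0|\ge e^{-\sigma j}-o(1)\quad\text{uniformly in }1\le j\le t/\sigma.$$

The squares of these quantities add up to at least $(1-e^{-2t}-o(1))/(2\sigma)$. Since $t$ is arbitrary and $\epsilon^2m=(2-o(1))\lambda$, (20) yields

$$\boxed{\sum_jg_j\ge(1-o(1))\,\mu\,(1+\mu^2\beta^2).}\tag{23}$$

Given $M$, $N$ and a large $n=\min\{M,N\}$, choose $q=\lfloor\ln n\rfloor$ and $p=\lfloor n/(9q^8)\rfloor$. The network above then has at most $n$ nodes and at most $n$ parameters, and $\beta=(1+o(1))\pi^{-1}\ln n$.

To reach the prescribed size, append nodes with zero regressors. Assign any additional coordinates to node 1, as an independent white Gaussian block of positive trace at most $1/(2q)$. Section IV-C needed only $\mathrm{Tr}R_k\le1/q$, so it remains valid. The lower bound (22) on the original block is unaffected. Combining (23) with Theorem 1, we arrive at the main result.

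*Theorem 3:* For every $\theta>1$ there is an $n_0$ with the following property. Whenever $n=\min\{M,N\}\ge n_0$, some network with circular Gaussian regressors satisfying A1)–A3) has $\mu_{\rm c}>1$, while its ring is mean-square unstable for every

$$\theta\Big(\frac{\pi}{\ln n}\Big)^{2/3}\le\mu\le1.$$

Consequently, as $n\to\infty$,

$$\boxed{\Gamma(M,N)=(1+o(1))\Big(\frac{\ln n}{\pi}\Big)^{2/3}.}$$

## V. Remarks and Future Work

The instability cannot be seen in the mean. If $\mu<\mu_{\rm c}$, then $\mu\|R\|<2$, and the mean recursion of the ring converges. It also does not require many harmonics. With $p=1$ and $\mu=1$, the right side of (23) tends to $1+\pi^{-2}>1$. Thus $\mu_{\rm inc}<\mu_{\rm c}$ already occurs for covariances that are Kronecker products of $2\times2$ matrices with an identity.

The worst-case factor grows very slowly, and the networks that approach it are very large. For design, the main use of the results is as a guarantee that a centralized step size can be carried over to a ring with a limited reduction. Under the assumptions of Theorem 2, no reduction is needed.

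Theorem 1 also holds when $\boldsymbol H_k$ is any random positive semidefinite matrix with finite second moments, as for minibatch gradients of quadratic costs. In Section III-C, replace $|\boldsymbol u_kY\boldsymbol u_k^*|$ by $\|\boldsymbol H_k^{1/2}Y\boldsymbol H_k^{1/2}\|_F$, and apply Minkowski's inequality with the Schatten 4-norm.

We have not determined whether a suitable reordering of the nodes always reduces the loss to a constant, or whether Theorem 2 holds for all non-Gaussian data with commuting covariances.

## Appendix A
## Proof of Lemma 1

Normalize $\|B\|=1$ and discard zero blocks. Put $Q=BB^*$, $L=\mathrm{Tri}(Q)$ and $w_k=\|B_k\|^2\le1$. Then $\sum_kw_k\le\min\{N,\mathrm{Tr}(B^*B)\}\le\nu$.

Place consecutive intervals of lengths $w_k$ on the line, and let $t_k$ be their midpoints. For a function $f$, let $Q[f]$ be the matrix with blocks $f(t_k-t_l)Q_{kl}$. Then $L-L^*=Q[\mathrm{sign}]$. Also, $\|L+L^*\|\le1$, because $L+L^*$ is a difference of two positive semidefinite contractions.

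With $U=\mathrm{diag}\{e^{\jmath\alpha t_k}I\}$, we have

$$Q[\sin(\alpha\,\cdot)]=\frac{UQU^*-U^*QU}{2\jmath},$$

which has norm at most $1/2$ for the same reason.

Average the square wave $\mathrm{sign}(\sin(t/\nu))$ over $[t-1,t+1]$. The result is

$$f(t)=\frac4\pi\sum_{j\ {\rm odd}}\frac1j\,\frac{\sin(j/\nu)}{j/\nu}\,\sin\frac{jt}\nu .$$

It equals $t$ for $|t|\le1$, and $\mathrm{sign}(t)$ for $1\le|t|\le\nu$. Comparing the sum with an integral gives

$$\|Q[f]\|\le\frac2\pi\sum_{j\ {\rm odd}}\frac{\min\{1,\nu/j\}}j\le\frac{3+\ln\nu}\pi .$$

The $(k,l)$ block of $Q[\mathrm{sign}-f]$ has norm at most $\sqrt{w_kw_l}$, and it vanishes unless $|t_k-t_l|<1$. For each $k$, the intervals meeting this condition have total length at most $3$. Schur's test with weights $\sqrt{w_k}$ gives $\|Q[\mathrm{sign}-f]\|\le3$. Hence

$$\|L\|\le\frac12\Big(1+3+\frac{3+\ln\nu}\pi\Big)\le\tau.$$

For the second assertion, normalize $\|B\|=\|C\|=1$ and apply the first to the blocks $\mathrm{col}\{B_k,C_k\}$. Their column has squared norm at most $2$, and $\mathrm{Tri}(BC^*)$ is a submatrix of the resulting truncation. ∎

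## Appendix B
## Proof of Lemma 2

The case $y=0$ is trivial, so normalize $\sum_ky_k=1$. Put $Q=\sum_ky_kx_{k-1}$.

Form a random set $\boldsymbol Z$ by including each node $k$ independently with probability $c_k=1-(1-b_k)^2<1$. Define

$$P_j=\Pr(|\boldsymbol Z|=j),\qquad \pi_k=\Pr(\boldsymbol Z=\{k\}),\qquad S=1-P_0,\qquad T=P_2+P_3.$$

Then $P_j/P_0$ is the $j$th elementary symmetric function of the numbers $c_k/(1-c_k)$. It follows that $\sum_k\pi_k^2=P_1^2-2P_0P_2$ and, by Newton's inequalities, that $P_1P_3\le P_2^2$. The latter gives

$$\frac{P_2S}{P_1}\ge P_2+\frac{P_2^2}{P_1}\ge T.\tag{24}$$

Let $\boldsymbol I_{lk}$ indicate that no member of $\boldsymbol Z$ lies strictly between $l$ and $k$ when the ring is traversed forward from $l$. For $l=k$, this means a full turn. Solving the periodic recursion gives

$$SQ=E\boldsymbol\Xi,\qquad \boldsymbol\Xi\triangleq\sum_{k,l}y_ky_l\boldsymbol I_{lk}.$$

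For $k\ne l$, the sum $\boldsymbol I_{lk}+\boldsymbol I_{kl}$ equals $2$ if $\boldsymbol Z\subseteq\{k,l\}$, and is at most $1$ otherwise. Also, $\boldsymbol I_{kk}=1$ exactly when $\boldsymbol Z\subseteq\{k\}$. Therefore,

$$\boldsymbol\Xi\le\begin{cases}1,&\boldsymbol Z=\emptyset,\\ \frac12-\frac12\|y\|^2+y_k,&\boldsymbol Z=\{k\},\\ \frac12,&|\boldsymbol Z|\ge2.\end{cases}$$

In the last case, when $\boldsymbol Z=\{k,l\}$, we used $y_ky_l\le\|y\|^2/2$. Completing the square gives

$$\sum_k\pi_ky_k-\frac{P_1}2\|y\|^2\le\frac{\sum_k\pi_k^2}{2P_1}=\frac{P_1}2-\frac{P_0P_2}{P_1}.$$

Taking expectations and using (24), we obtain

$$SQ\le1-\frac T2-\frac{P_0P_2}{P_1}\le1-\frac T2-\frac{P_0T}S\le1-\frac T{2S}.\tag{25}$$

On the other hand, $c_k\le2b_k$, so that

$$b(2-b)=\sum_kc_k-2\sum_{k<l}b_kb_l\le E\Big[|\boldsymbol Z|-\frac12\binom{|\boldsymbol Z|}2\Big]\le S\Big(1+\frac T{2S}\Big).\tag{26}$$

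The last step holds because the bracket equals $0,1,\frac32,\frac32,1$ for $|\boldsymbol Z|=0,\ldots,4$, and is nonpositive thereafter. Multiplying (25) and (26) gives $b(2-b)Q\le1$. ∎
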